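# Inference for Large Gaussian Panels without Counting the Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the family-wise error rate of Gaussian tests can be controlled without counting the tests. Sort the two-sided $p$-values of a centered Gaussian vector. We prove that the probability that any of them is at most $\alpha$ times the next one is at most $(1+o(1))\alpha$ as $\alpha\to0$, uniformly over the dimension and the covariance matrix. The constant one is optimal. Rejecting all hypotheses before the last such gap therefore controls the family-wise error rate in the strong sense. In a panel with many covariates, the rule needs no adjustment for the number of units or their dependence. Without knowing the covariance or the sparsity, it recovers the active set whenever a threshold chosen in hindsight does, up to an increase in the signal that vanishes as the effective number of tests grows. An extension with data-driven counts attains the sharp detection boundary for weak covariates under unknown dependence.

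## 1 Introduction

We want to know which of $J$ candidate covariates matter for at least one of $N$ units, and how much the size of the cross-section should cost. In asset pricing, the units are portfolios that hold overlapping sets of stocks. A thousand such portfolios offer far fewer chances of a false discovery than a thousand independent ones. A Bonferroni adjustment charges the same price for both.

Pelger and Zou (2023) propose to let the data determine this price. They select covariates unit by unit, compute post-selection $p$-values, and count only selected hypotheses. Two questions remain. First, their error bound assumes $p$-values that are valid given the selection in the whole panel, while their LASSO theory conditions on a unit's own selection. These agree for independent units, but not in general. Second, they study power only numerically. It is not known how small a valid data-driven count can be.

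This paper answers both questions for jointly Gaussian statistics. Suppose that we select the $r$ smallest $p$-values. The next one, $p_{(r+1)}$, acts as the selection threshold, and $p_{(r)}/p_{(r+1)}$ is the post-selection $p$-value of the weakest selected hypothesis. Our main theorem states that under the null

$$
\mathbb P\Big(\min_r \frac{p_{(r)}}{p_{(r+1)}}\le\alpha\Big)\le(1+o(1))\,\alpha\qquad(\alpha\to0),
$$

uniformly over all dimensions and covariance matrices. A researcher may search over all selection thresholds, and the correct simultaneity count is asymptotically one. Non-null $p$-values can only fill gaps between null ones. Hence the inequality gives strong control of the family-wise error rate (FWER).

The resulting rule adapts to dependence that it never estimates. It compares each candidate with the noise that was actually observed, and duplicating a unit does not change its decisions. For recovering the active set, it matches the best threshold chosen in hindsight, for any number of active loadings. When borderline loadings fill the gap, we extend the rule by counting them, and we prove that this count is necessary to first order.

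Section 2 states the model and Section 3 the main inequality. Section 4 develops the testing procedure, Section 5 studies its power, and Section 6 concludes. All proofs are in the Appendix.

### 1.1 Related Literature

The best deterministic threshold that is valid for all Gaussian correlations is that of Šidák (1967); see also Jin, Ke and Wang (2026). It is calibrated to independence. Resampling adapts to the correlation by using repeated observations (Westfall and Young, 1993; Meinshausen, Maathuis and Bühlmann, 2011; Chernozhukov, Chetverikov and Kato, 2013). From a single vector of statistics, Datta and Dey (2025) and Hiltunen and Rho (2026) adapt asymptotically under equicorrelation. Gao and Stoev (2020) show that Bonferroni is an optimal threshold for support recovery under a broad weak-dependence condition. Our rule uses only the $p$-values and covers every covariance matrix.

Conditional inference after selection follows Lee et al. (2016). Zhao, Small and Su (2019) and Ellis, Pecanka and Goeman (2020) divide $p$-values by a fixed selection threshold and count the selected ones. Their guarantees require independence or special dependence. In line with Goeman and Solari (2024), we control the unconditional error rate.

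For independent $p$-values, the law of consecutive ratios is given by Rényi (1953), which G'Sell et al. (2016) use for ordered testing. Spacing tests treat the first gap under a known covariance (Taylor, Loftus and Tibshirani, 2016; Azaïs, Dalmao and De Castro, 2024). Shi and Barber (2026) use gaps below the maximum for inference on a winner, and Shen (2026) bounds the probability that such gaps are small. We know of no earlier dimension-free bound on the largest gap over all ranks. The Cauchy combination test (Liu and Xie, 2020) is also calibrated as $\alpha\to0$, but it tests the global null, and its guarantee restricts the dimension. Guarantees under independence need not survive Gaussian dependence even up to a constant, as Lei (2026) shows for the Benjamini–Hochberg procedure.

Our proofs borrow three devices. Rotation toward an independent copy is the Maurey–Pisier argument (Pisier, 1986). Finding near-maximizers by perturbing a field comes from the theory of multiple peaks (Chatterjee, 2014; Ding, Eldan and Zhai, 2015). Random thinning follows Clarkson and Shor (1989).

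## 2 Gaussian Linear Panels

The panel $Y\in\mathbb R^{T\times N}$ follows

$$Y=X\beta+\epsilon,$$

where $X\in\mathbb R^{T\times J}$ is fixed and has rank $J<T$. The entries of $\epsilon$ are centered and jointly Gaussian, with any dependence across units and time. We divide each least-squares coefficient by its standard deviation, or by a known upper bound on it. Corollary 1 treats estimated variances and regularized estimators.

A *family* is a fixed set of $d$ of these statistics. Examples are the $N$ statistics of one covariate, or all $NJ$ statistics. We use only the following property.

**ASSUMPTION 1. Gaussian statistics**
*The family is $Z=\theta+\xi\in\mathbb R^d$, where $\xi$ is centered Gaussian and $\operatorname{Var}(\xi_i)\le1$. The covariance is otherwise arbitrary, unknown and possibly singular.*

The hypotheses are $H_i:\theta_i=0$, and the active set is $S=\{i:\theta_i\ne0\}$. The $p$-values are $p_i=2\bar\Phi(|Z_i|)$, where $\bar\Phi$ is the standard normal tail. We sort them as $p_{(1)}\le\dots\le p_{(d)}$ and set $p_{(r)}=1$ for $r>d$. The FWER of a rejection set $\hat S$ is $\mathbb P(\hat S\not\subseteq S)$.

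## 3 Gaps between Sorted $p$-values

**DEFINITION 1. Gap constant**
*For $0<\alpha<1$, there is an $\alpha$-gap at rank $r\le d$ if $p_{(r)}\le\alpha p_{(r+1)}$. Let $\kappa_d(\alpha)$ be the smallest number such that*

$$\mathbb P(\text{there is an }\alpha'\text{-gap})\le\kappa_d(\alpha)\,\alpha'$$

*for all $\alpha'\le\alpha$ and all families of size at most $d$ that satisfy Assumption 1 with $\theta=0$. Let $\kappa(\alpha)=\sup_d\kappa_d(\alpha)$.*

A single test shows that $\kappa(\alpha)\ge1$. Our main result is that no Gaussian family is asymptotically worse.

**THEOREM 1. Gap inequality**
*The function $\kappa$ is bounded on $(0,1)$, and*

$$\lim_{\alpha\to0}\kappa(\alpha)=1.$$

Valid marginal $p$-values do not suffice for this conclusion. Take $d\ge1/\alpha$. With probability $1/2$, draw one randomly chosen $p$-value uniformly from $(0,\alpha/2)$ and the others uniformly from $(1/2,1)$. This contributes at most one to each marginal density, so the remaining probability can make all marginals uniform. An $\alpha$-gap then occurs at least half of the time.

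The proof has three parts. First, we condition on the unselected statistics staying below a threshold. This event is symmetric and convex, so Gaussian isoperimetry gives an exponential tail for a gap at that threshold. Second, we must integrate over all thresholds without paying for their range. A rotation argument shows that gaps far below the maximum are rare. Third, we show that a large gap is almost always caused by one isolated cluster of highly correlated statistics. Essentially only one such cluster can be on top, which gives the constant one.

The proof does not give a useful numerical bound at a fixed $\alpha$. The next result provides one, and allows for partly filled gaps. Let $e_1=1$ and $e_k=k(1-1/k)^{1-k}\le ek$.

**PROPOSITION 1. Explicit bounds**
*Under Assumption 1 with $\theta=0$, for all $0<\alpha<1$ and $k\ge1$:*

*(a) $\mathbb P(p_{(1)}\le\alpha p_{(k+1)})\le e_k\alpha$.*

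*(b) $\mathbb P(p_{(r)}\le\alpha p_{(r+k)}\text{ for some }r)\le e_k\kappa_d(\alpha)\alpha$.*

*(c) $\kappa_d(\alpha)\le e+\log d$.*

## 4 Multiple Testing Adjustment from Gaps

### 4.1 The Gap Rule

The *gap rule* at $\alpha$ rejects the $\hat r$ smallest $p$-values, where $\hat r$ is the last rank with an $\alpha$-gap. It rejects nothing if there is no gap.

Table 1 illustrates the rule for $d=10^4$ and $\alpha=0.004$. Here $(e+\log d)\alpha<0.05$. Bonferroni at 5% rejects nothing, while the gap rule rejects three hypotheses. The absence of $p$-values between $0.0001$ and $0.04$ shows that the family does not behave like $10^4$ independent tests.

**Table 1: An illustrative family**

| Rank $r$ | $p_{(r)}$ | Bonferroni $d\,p_{(r)}$ | Ratio $p_{(r)}/p_{(r+1)}$ |
|---|---|---|---|
| 1 | 0.00002 | 0.2 | 0.4 |
| 2 | 0.00005 | 0.5 | 0.5 |
| 3 | 0.0001 | 1 | **0.0025** |
| 4 | 0.04 | 400 | 0.8 |

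*The numbers are constructed for illustration, with no gap at later ranks.*

### 4.2 Simultaneity Counts for Borderline Loadings

Loadings of intermediate size can fill a gap and leave the gap rule without power. We therefore allow the selected set, of size $l$, to exceed the rejected set, of size $r$. Define

$$D(k)=2(b+1)(b+2)\,e_{2^b},\qquad b=\lceil\log_2k\rceil .$$

This is nondecreasing, with $D(1)=4$ and $D(k)=O(k\log^2(2k))$. Fix any $\bar\kappa\ge\kappa_d(\alpha)$, for example $e+\log d$. The simultaneity count is

$$N_{r,l}=\min\{D(l),\ \bar\kappa D(l-r+1)\}.$$

The *count rule* at $\alpha$ rejects the $\hat r$ smallest $p$-values, where

$$\hat r=\max\Big\{r:\ \frac{p_{(r)}}{p_{(l+1)}}\le\frac{\alpha}{N_{r,l}}\ \text{ for some } l\in\{r,\dots,d\}\Big\},\qquad\max\emptyset=0.$$

The choice $l=d$ shows that its count never exceeds Bonferroni's by more than a factor $O(\log^2(2d))$.

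**PROCEDURE 1. Panel gap selection**

1. For each covariate, compute and sort its $N$ unit-level $p$-values.
2. Apply the gap rule or the count rule to each of these families with $\alpha=\gamma/J$.
3. Select the covariates with at least one rejection.

**THEOREM 2. FWER control**
*Under Assumption 1 and for every $\theta$, the gap rule has FWER at most $\kappa_d(\alpha)\alpha$, and the count rule has FWER at most $\alpha$. Hence Procedure 1 has FWER at most $\gamma$ with the count rule. With the gap rule its FWER is at most*

$$\kappa(\gamma/J)\,\gamma=(1+o(1))\,\gamma\qquad(J\to\infty),$$

*uniformly over $N$, $T$, $X$, $\beta$ and the error covariance.*

The guarantee covers all $NJ$ unit-covariate hypotheses. In particular, the number of selected covariates is a lower confidence bound for the number of active ones.

**COROLLARY 1. Feasible statistics**

*(a) Suppose that the rows of $\epsilon$ are i.i.d. Replace the error variance of each unit by its residual sum of squares divided by the $\eta/N$-quantile of $\chi^2_{T-J}$. Then the bounds for Procedure 1 increase by at most $\eta$.*

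*(b) Suppose that Procedure 1 applies the gap rule to statistics $\tilde Z$. Let $Z$ satisfy Assumption 1, and suppose that with probability at least $1-\eta$ all null coordinates satisfy $|\tilde Z_i-Z_i|\le\delta$ and $|Z_i|\le t$. If $\gamma'=\gamma e^{2\delta(t+\delta+1)}<1$, the FWER is at most $\kappa(\gamma'/J)\gamma'+\eta$.*

Part (b) does not need $J<T$. It applies to debiased LASSO statistics whose remainder is uniformly $o_P(1/\sqrt{\log(NJ)})$.

## 5 Power under Unknown Dependence

### 5.1 Recovering the Active Set

Let $M_0=\max_{i\notin S}|Z_i|$, with $\max\emptyset=0$. Some threshold recovers a nonempty $S$ exactly when every active statistic exceeds $M_0$. Therefore

$$\pi(\theta)=\mathbb P_\theta\Big(\min_{i\in S}|Z_i|>M_0\Big)$$

bounds the recovery probability of every threshold rule, even one that knows $\theta$ and the realized noise.

**THEOREM 3. Matching the best threshold in hindsight**
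*Let Assumption 1 hold with $S\ne\emptyset$ and $m=\mathbb EM_0>0$. Obtain $\theta^+$ by moving each nonzero entry of $\theta$ away from zero by $2\log(1/\alpha)/m$. Then the gap rule satisfies*

$$\mathbb P_{\theta^+}(\hat S=S)\ge\pi(\theta)-\kappa(\alpha)\alpha-3e^{-m^2/50}.$$

The bound involves neither $d$ nor $|S|$. The quantity $e^{m^2/2}$ plays the role of an effective number of null tests. If $m\to\infty$ and $\alpha\to0$ with $\log(1/\alpha)=o(m)$, both the extra signal and the loss in probability vanish. Applied to the family of all $NJ$ statistics, the theorem concerns the entire pattern of nonzero loadings, and hence the set of active covariates.

### 5.2 Detecting Weak Covariates

A weak covariate affects only a few units, possibly with loadings too small for exact recovery. Let $\mathcal P(m,s,\mu)$ contain the laws in Assumption 1, of any dimension and with unit variances, for which

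$$\mathbb E\max_i|\xi_i|\le m,\qquad|S|\le s,\qquad\max_i|\theta_i|\ge\mu .$$

**THEOREM 4. Power and sharp detection boundary**

*(a) Let Assumption 1 hold with unit variances and $|S|\le s$. For every $i\in S$ and $t>0$, the count rule satisfies*

$$\mathbb P(i\in\hat S)\ge\mathbb P(|Z_i|>t\ge M_0)-\frac{\log(D(s)/\alpha)}{t}.$$

*(b) Let $m\to\infty$ and $\alpha\to0$, let $s\ge1$ vary arbitrarily, and fix $0<\varepsilon<1$. Put*

$$\tau=\sqrt{m^2+2\log(s/\alpha)}.$$

*If $\mu\ge(1+\varepsilon)\tau$, the count rule makes a true rejection with probability tending to one, uniformly over $\mathcal P(m,s,\mu)$. If $\mu\le(1-\varepsilon)\tau$, every test of $\theta=0$ that is based on $Z$ and has level $\alpha$ for all correlation matrices has worst-case power over $\mathcal P(m,s,\mu)$ tending to zero.*

In (a), take $t$ to be the $(1-\alpha)$-quantile of $M_0$. This is the threshold of an oracle who knows the covariance and the null set. The count rule loses at most $\alpha+o(1)$ in power against it when $\log(2s/\alpha)=o(t)$.

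Part (b) identifies the cost of not knowing the covariance. If $\log(1/\alpha)=o(m^2)$, a maximum test with known covariance needs only $\mu\ge(1+\varepsilon)m$. The additional term $2\log s$ is unavoidable, because $s$ loadings can imitate the upper tail of a larger null family. The lower bound concerns tests based on the family's statistics, without additional data.

For example, errors with a common correlation $\rho\in[0,1)$ have $m^2\sim2(1-\rho)\log N$. To first order, Procedure 1 then detects a covariate that affects $s$ units at signal strength $\sqrt{2\log(sN^{1-\rho}J)}$. The Bonferroni threshold is $\sqrt{2\log(NJ)}$. The procedure is told neither $\rho$ nor that the errors are equicorrelated.

## 6 Conclusion

For two-sided Gaussian tests, the smallest ratio of consecutive $p$-values is itself an asymptotically valid $p$-value, whatever the number of tests and their dependence. This yields a panel selection method that adapts to the cross-sectional correlation without estimating it.

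Our sharp constant is a limit as $\alpha\to0$. At a fixed level, the explicit bound $e+\log d$ should be used. The exact value of $\kappa(\alpha)$ remains open, as do versions for one-sided tests and non-Gaussian errors.

## Appendix A: Proof of Theorem 1

Throughout this appendix $\theta=0$. Write $Z_i=\langle a_i,g\rangle$, where $g$ is standard Gaussian and $|a_i|\le1$. We identify events with sets of values of $g$. Add an index $-i$ with $a_{-i}=-a_i$ for every $i$. Then $M=\max_iZ_i$ is the largest absolute statistic. Let $m=\mathbb EM$.

Put $h(z)=-\log(2\bar\Phi(z))$ and $z_x=h^{-1}(x)$. The function $h$ is convex, and the usual Mills ratio bounds give

$$\max\{z,(z+1)/3\}\le h'(z)\le z+1\qquad(z\ge0).\tag{1}$$

In particular,

$$\bar\Phi(v)/\bar\Phi(u)\le e^{-(v^2-u^2)/2}\qquad(0\le u\le v).\tag{2}$$

### A.1 Gaussian Tools

We use four published results. Here $K$ is a closed convex set of positive probability, and all sets are Borel.

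**(G1) Concentration** (Borell, 1975; see Ledoux, 2001). If $f$ is 1-Lipschitz, then $\operatorname{Var}f(g)\le1$ and $\mathbb P(f(g)-\mathbb Ef(g)>t)\le e^{-t^2/2}$ for $t\ge0$.

**(G2) Conditional isoperimetry.** Let $E,F\subseteq K$, where $F$ contains every point of $K$ within distance $\Delta$ of a point of $E$. If $\mathbb P(E\mid K)=\bar\Phi(a)$, then $\mathbb P(F\mid K)\ge\bar\Phi(a-\Delta)$. This follows from Borell (1975), since the law of $g$ given $K$ is a 1-Lipschitz image of the standard Gaussian law (Caffarelli, 2000).

**(G3) Correlation inequality** (Royen, 2014). If $K$ and $B$ are symmetric and convex, then $\mathbb P(B\mid K)\ge\mathbb P(B)$. In particular, $\mathbb P(\langle a,g\rangle>u\mid K)\le\bar\Phi(u/|a|)$ for $u>0$.

**(G4) Prékopa–Leindler inequality** (Prékopa, 1973). If $E,B\subseteq K$ are at distance at least $R$, $0\le\lambda\le1$, and $F\supseteq(1-\lambda)E+\lambda B$, then

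$$\mathbb P(F\mid K)\ge e^{\lambda(1-\lambda)R^2/2}\,\mathbb P(E\mid K)^{1-\lambda}\,\mathbb P(B\mid K)^\lambda .$$

This form uses the identity $|(1-\lambda)x+\lambda y|^2=(1-\lambda)|x|^2+\lambda|y|^2-\lambda(1-\lambda)|x-y|^2$.

**LEMMA A.1. Enlargement**
*In the setting of (G2), if $\mathbb P(E\mid K)\le\bar\Phi(v)$, then*

$$\mathbb P(E)\le\frac{\bar\Phi(v)}{\bar\Phi(v-\Delta)}\,\mathbb P(F).$$

**Proof:** We may assume $\mathbb P(E)>0$. In (G2) we have $a\ge v$. By log-concavity, $\bar\Phi(a)/\bar\Phi(a-\Delta)$ is nonincreasing in $a$. ∎

**LEMMA A.2. Overshoot of arbitrary thresholds**
*Let $W$ be a centered Gaussian vector with variances at most one. Let $c_i\ge y>0$ and $\Delta>0$. The probability that some $W_i$ exceeds $c_i$, but no $W_i$ lies in $(c_i,c_i+\Delta]$, is at most $e^{-y\Delta/2}+e^{-3y^2/8}$.*

**Proof:** Order the indices and put $K_i=\{W_j\le c_j\text{ for all }j<i\}$. The event is contained in the union of the sets $E_i=K_i\cap\{W_i>c_i+\Delta\}$.

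The sets $K_i$ decrease. Hence the indices with $\mathbb P(K_i)<e^{-3y^2/8}$ contribute at most $e^{-3y^2/8}$ in total. For every other index, (2) gives

$$\mathbb P(E_i\mid K_i)\le e^{3y^2/8}\,\bar\Phi(y+\Delta)\le\bar\Phi(y/2+\Delta).$$

Lemma A.1 and (2) yield $\mathbb P(E_i)\le e^{-y\Delta/2}\,\mathbb P(K_i\cap\{W_i>c_i\})$. The events on the right are disjoint. ∎

### A.2 Gaps Occur Only near the Maximum

Fix $0<\eta\le1$. We call a level $c\ge0$ *vacant* if no $Z_i$ lies in $(c,c+\eta/(3m)]$. In this subsection, $C$ denotes positive constants that depend only on $\eta$.

**LEMMA A.3. Vacant levels**
*For $4\le k\le m$, the expected Lebesgue measure of the vacant levels in $[0,M-k^2/m]$ is at most $C/(km)$.*

**Proof:** Let $Z'$ and $W$ be independent copies of $Z$. Put $Z(\omega)=Z'\cos\omega+W\sin\omega$, with maximum $M(\omega)$. For each $\omega$, the vectors $Z(\omega)$ and $Z(\omega+\pi/2)$ are independent copies of $Z$.

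Given $Z(\omega/2)$, the difference $M(\omega)-M(0)$ is an odd, $\omega$-Lipschitz function of the standard Gaussian vector that generates $Z(\omega/2+\pi/2)$. By (G1),

$$\mathbb P(|M(\omega)-M(0)|>\omega t)\le2e^{-t^2/2}.\tag{3}$$

In Steps 1 and 2 we allow $4\le k\le2m$. We put $\phi=\sqrt k/m\le1$ and realize $Z$ as $Z(\phi)$.

*Step 1: one level.* Fix $\omega\in[k/(2m),\pi/2]$, so that $\phi\le\omega$. We claim that $c=M(0)\cos\omega$ satisfies

$$\mathbb P(c\text{ is vacant})\le Ce^{-\sqrt k/C}.\tag{4}$$

We first find a coordinate that crosses $c$ between the angles $0$ and $\phi$. Let $\psi=\omega+\phi/2$, let $i^*$ be the first maximizer of $Z(\psi)$, and let $\zeta=Z_{i^*}(\psi+\pi/2)$. Then

$$Z_{i^*}(u)=M(\psi)\cos(u-\psi)+\zeta\sin(u-\psi).$$

Given $Z(\psi)$, the variable $\zeta$ is centered Gaussian with variance at most one. Put $t=\sqrt k/72$. By (G1) and (3), outside an event of probability at most $e^{-m^2/8}+4e^{-t^2/2}$ we have

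$$M(0)\ge m/2,\qquad|M(\psi)-M(0)|\le\psi t,\qquad|\zeta|\le t .$$

Put $b=3\omega t=m\omega\phi/24$. These bounds give

$$|Z_{i^*}(u)-M(0)\cos(\psi-u)|\le2\psi t\le b\qquad\text{for }u\in\{0,\phi\}.$$

The sine is at least $\omega/3$ on $[\omega/2,3\omega/2]$. Hence $M(0)\cos(\omega-\phi/2)\ge c+2b$ and $M(0)\cos(\omega+\phi/2)\le c-2b$. It follows that

$$Z'_{i^*}\le c-b\qquad\text{and}\qquad Z_{i^*}(\phi)>c.\tag{5}$$

Now condition on $Z'$ alone, which determines $c$. For an index with $Z_i'\le c-b$, the inequality $Z_i(\phi)>c$ is equivalent to $W_i>c_i$, where

$$c_i=\frac{c-Z_i'\cos\phi}{\sin\phi}\ge\frac{b\cos\phi}{\sin\phi}\ge\frac b{2\phi}\ge\frac k{96}.$$

If (5) holds and $c$ is vacant, the event of Lemma A.2 occurs for these indices, with $y=k/96$ and $\Delta=\eta/(3m\sin\phi)\ge\eta/(3\sqrt k)$. Its probability is at most $e^{-\eta\sqrt k/576}+e^{-3y^2/8}$. Since $m\ge k/2$, this proves (4).

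*Step 2: one block of levels.* Consider the levels $c\ge0$ with $k^2/m\le M(\phi)-c\le4k^2/m$. Their total measure is at most $3k^2/m$. Outside an event of probability at most $2e^{-m^2/8}+2e^{-k^3/8}$,

$$m/2\le M(0)\le2m,\qquad|M(\phi)-M(0)|\le k^2/(2m).$$

Each level in the block then equals $M(0)\cos\omega$ for some $\omega\in[0,\pi/2]$ with $k^2/(4m^2)\le1-\cos\omega\le9k^2/m^2$. On this interval $0.4\,\omega^2\le1-\cos\omega\le\omega^2/2$. Thus $k/(2m)\le\omega\le5k/m$ and $|dc/d\omega|\le10k$.

Integrate (4) over $\omega$ and add the exceptional event. The expected vacant measure in the block is at most $Ck^2e^{-\sqrt k/C}/m$.

*Step 3: all levels.* Sum this bound over $k,2k,4k,\dots$, stopping at the last value not exceeding $2m$. The sum is at most $C/(km)$. The blocks cover all levels with $k^2/m\le M-c\le4m$. The remaining levels have expected measure at most $\mathbb E(M-4m)_+\le m^{-2}$, by (G1). ∎

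### A.3 The Gap Constant Is Bounded

A *cell* is a nonempty set $A$ of indices that contains no pair $i,-i$. Define

$$U_A=\min_{i\in A}Z_i,\qquad V_A=\max\{|Z_i|:i\notin A,\ -i\notin A\},$$

with $\max\emptyset=0$. We say that $A$ is *on top* if $U_A>V_A$. In that case its gap is $\Gamma_A=h(U_A)-h(V_A)$, and otherwise $\Gamma_A=0$. The cells on top are nested, and their gaps are exactly the nonzero values of $\log(p_{(r+1)}/p_{(r)})$.

For $x>0$, the set $K_{A,x}=\{V_A\le z_x\}$ is symmetric and convex, with positive probability. By (G3),

$$\mathbb P(U_A>u\mid K_{A,x})\le\bar\Phi(u)\qquad(u>0).\tag{6}$$

Put $P_A(x,L)=\mathbb P(K_{A,x}\cap\{U_A>z_{x+L}\})$. For a collection $\mathcal A$ of cells, let

$$I_{\mathcal A}(L)=\sum_{A\in\mathcal A}\int_0^\infty P_A(x,L)\,dx=\mathbb E\sum_{A\in\mathcal A}(\Gamma_A-L)_+ .$$

We omit the subscript when $\mathcal A$ contains all cells.

The function $U_A$ is 1-Lipschitz. Lemma A.1 and (6) give $P_A(x,L)\le e^{1-L}P_A(x,1)$ for $L\ge1$. Therefore, for $L\ge2$,

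$$\sum_{A\in\mathcal A}\mathbb P(\Gamma_A\ge L)\le I_{\mathcal A}(L-1)\le e^{2-L}I_{\mathcal A}(1).\tag{7}$$

Next we show that

$$I(\eta)\le C_\eta\qquad(0<\eta\le1),\tag{8}$$

where $C_\eta$ depends only on $\eta$. If $m\le4$, then $I(\eta)\le\mathbb Eh(M)\le\mathbb E(M^2/2+M)\le13$.

If $m>4$, substitute $c=z_x$, so that $dx\le(c+1)\,dc$. The sum $\sum_AP_A(x,\eta)$ is the probability that no statistic lies in $(c,z_{x+\eta}]$ and some statistic lies above this interval. For $c>2m$, it is at most $\mathbb P(M>c)\le e^{-c^2/8}$. For $c\le2m$, (1) gives $z_{x+\eta}\ge c+\eta/(3m)$. The event then requires $c$ to be a vacant level below $M$. By Lemma A.3 with $k=4$, these levels contribute at most $3m(16+C)/m$. This proves (8).

With $L=\log(1/\alpha)$, (7) and (8) bound the probability of an $\alpha$-gap by $e^2C_1\alpha$ for $\alpha\le e^{-2}$. For larger $\alpha$, the bound $e^2\alpha$ is trivial. Hence $\kappa$ is bounded.

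### A.4 The Sharp Constant

Below, $o(1)$ refers to $L\to\infty$ with the auxiliary parameters $\eta,n,w,t$ fixed. It is uniform over the Gaussian family, the cell and $x$.

**LEMMA A.4. Integrated sharp bound**
*We have $I(L)\le(1+o(1))e^{-L}$.*

**Proof:** Call $A$ *tight* if $|a_i-a_j|\le1/2$ for all $i,j\in A$. Write $K=K_{A,x}$ and $v=z_{x+L}$. Note that $v\ge z_L\to\infty$.

*Step 1: cells that are not tight.* For some $i,j\in A$ we have $|(a_i+a_j)/2|^2\le15/16$. Since $U_A\le(Z_i+Z_j)/2$, (G3) gives $\mathbb P(U_A>v\mid K)\le\bar\Phi((1+b)v)$, where $b=4/\sqrt{15}-1>0$.

Apply Lemma A.1 with $\Delta=v-z_{x+1}\ge(L-1)/(v+1)$. By (1), $h'(z+bv)\ge h'(z)+bv-1$. Hence

$$P_A(x,L)\le e^{1-L-\Delta(bv-1)}P_A(x,1)=o(1)\,e^{-L}P_A(x,1).$$

By (8), these cells contribute $o(e^{-L})$.

*Step 2: enlarging a tight cell.* Fix $0<\eta\le1$ and an integer $n\ge1$. Put $c=z_x$, $c'=z_{x+\eta}$, $\delta=c'-c$ and $\Delta=v-c$. By (1), $\delta\le3/(c+1)$ and $L\le\Delta(c+1+\Delta)$. Thus $\Delta\ge2n\delta$ once $L>42n^2$.

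We measure the separation of $A$ from its neighbors by

$$\Theta=\min\{Z_i-Z_j:\ i\in A,\ j\notin A,\ |a_i-a_j|\le1/2\}.$$

This function is $\tfrac12$-Lipschitz, or identically $+\infty$ if there is no such pair. On $E=K\cap\{U_A>v\}$ we have $\Theta>\Delta$. Define

$$F_k=K\cap\{U_A>c',\ \Theta>(\Delta-k\delta)/2\},\qquad Q_{A,x}=K\cap\{c<U_A\le c',\ \Theta>\Delta/4\}.$$

Within $K$, the enlargement of $E$ by $v-c'$ lies in $F_0$. For $k<n$, the enlargement of $F_k$ by $\delta$ lies in $F_{k+1}\cup Q_{A,x}$. Lemma A.1 and (6) give

$$\mathbb P(E)\le e^{\eta-L}\,\mathbb P(F_0),\qquad\mathbb P(F_k)\le e^{-\eta}\big(\mathbb P(F_{k+1})+\mathbb P(Q_{A,x})\big).$$

Iterating the second inequality yields

$$e^LP_A(x,L)\le\frac{\mathbb P(Q_{A,x})}{1-e^{-\eta}}+e^{-(n-1)\eta}P_A(x,\eta).\tag{9}$$

*Step 3: summing over tight cells.* Fix an outcome. Call a tight cell *marked* if $Q_{A,x}$ holds for some $x$. For each marked cell, the set of such $x$ has measure at most $\eta$. Marked cells are on top, so they are nested.

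Suppose that $A$ is marked and is not the largest marked cell. Then $V_A=Z_j$ for an index $j$ in a larger tight cell. Hence $U_A-V_A\ge\Theta>\Delta/4$. In particular $U_A>\Delta/4$ and $v=c+\Delta<5U_A$. By (1),

$$\Gamma_A\ge\frac\Delta4\cdot\frac{U_A/2+1}3\ge\frac{\Delta(v+1)}{120}\ge\frac L{120}.$$

By (7) and (8), the expected number of gaps this large is $o(1)$. The expected number of marked cells is therefore at most $1+o(1)$.

Integrate (9) over $x$, sum over tight cells, and add Step 1. This gives

$$e^LI(L)\le\frac{\eta}{1-e^{-\eta}}+C_\eta e^{-(n-1)\eta}+o(1).$$

Let $L\to\infty$, then $n\to\infty$, and then $\eta\to0$. ∎

To pass from the integral to a probability without losing a constant, we first discard some cells. The *width* of a fixed index set $B$ is $w_B=\mathbb E\max_{i\in B}|Z_i|$.

**LEMMA A.5. Wide cells are negligible**
*Let $\mathcal A_w=\{A:w_A>w\}$. Then $I_{\mathcal A_w}(1)\to0$ as $w\to\infty$, uniformly over Gaussian families.*

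**Proof:** We may assume $m>w\ge256$, since $\mathcal A_w$ is empty if $m\le w$. Put $k=w^{1/4}$ and split the levels $c=z_x$ as in the proof of (8).

Levels above $2m$ contribute at most $\int_{2w}^\infty(c+1)e^{-c^2/8}dc$. Among the others, those below $M-k^2/m$ contribute at most $3C/k$, by Lemma A.3. The remaining levels below $M$ have $x$-measure at most $3k^2$. They contribute only if the random set $B=\{i:Z_i\ge M-k^2/m\}$ has width above $w$.

Let $W$ be an independent copy of $Z$, and let $\phi=k/m$. The vector $Z\cos\phi+W\sin\phi$ has the law of $Z$. Hence

$$m\ge(m-k^2/m)\cos\phi+\sin\phi\ \mathbb E\max_{i\in B}W_i,$$

which gives $\mathbb E\max_{i\in B}W_i\le2k$. For any $i_0\in B$ chosen from $Z$, we have $\max_B|W_i|\le|W_{i_0}|+\max_BW_i-\min_BW_i$. Thus $\mathbb Ew_B\le4k+1$. By Markov's inequality, the remaining levels contribute at most $3k^2(4k+1)/w$. All three terms tend to zero. ∎

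**Completion of the proof of Theorem 1.** Fix $w$, $0<\eta<1$ and $n\ge1$. Consider a cell with $w_A\le w$. Put $K=K_{A,x}$, $v=z_{x+L-\eta}$ and

$$E=K\cap\{v<U_A\le z_{x+L}\},\qquad B=K\cap\Big\{\max_{i\in A}|Z_i|\le2w\Big\}.$$

Markov's inequality and (G3) give $\mathbb P(B\mid K)\ge1/2$. By (6), $\mathbb P(E\mid K)\le\frac12e^{-v^2/2}$. The distance between $E$ and $B$ is at least $v-2w$.

For fixed $t\ge0$, take $\lambda=t/v^2$. If $g\in E$ and $g'\in B$, then

$$\big|U_A((1-\lambda)g+\lambda g')-(1-\lambda)U_A(g)\big|\le2w\lambda .$$

Moving from $g$ to this convex combination lowers $U_A$ by $(t+o(1))/v$. By (1), it lowers $h(U_A)$ by $t+o(1)$. Thus $(1-\lambda)E+\lambda B$ lies in a set of the form

$$F_t=K\cap\{x+L-\eta-t-o(1)<h(U_A)\le x+L-t+o(1)\}.$$

By (G4),

$$\mathbb P(F_t)\ge e^{\lambda(1-\lambda)(v-2w)^2/2}\,e^{\lambda v^2/2}\,\mathbb P(E)=e^{t-o(1)}\,\mathbb P(E).$$

Let $\eta'=\eta(1+\eta)$ and take $t=0,\eta',\dots,(n-1)\eta'$. For large $L$, the sets $F_t$ are disjoint and lie in $K\cap\{U_A>z_{x+L-n\eta'}\}$. Summing gives

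$$\mathbb P(E)\le(1+o(1))\,\frac{e^{\eta'}-1}{e^{n\eta'}-1}\,P_A(x,L-n\eta').$$

If $\Gamma_A\ge L$, then $E$ holds for an interval of values $x$ of length $\eta$. Integrate over $x$, sum over the cells with $w_A\le w$, and apply Lemma A.4. Use (7) for the other cells. We obtain

$$e^L\sum_A\mathbb P(\Gamma_A\ge L)\le\frac{e^{\eta'}-1}{\eta\,(1-e^{-n\eta'})}+e^2I_{\mathcal A_w}(1)+o(1).$$

Take the supremum over families and let $L\to\infty$. Then let $n\to\infty$, $\eta\to0$ and $w\to\infty$. By Lemma A.5, the right side tends to one. Since $\kappa(\alpha)\ge1$, the theorem follows. ∎

## Appendix B: Proofs for Error Control

### B.1 Proof of Proposition 1

We begin with (a) for $k=1$. Coordinates with zero variance have $p_i=1$ and can be dropped. Every other $p_i$ has a nondecreasing density $f_i$, because $\operatorname{Var}(Z_i)\le1$. Let

$$G_i(u,v)=\mathbb P(p_j\ge v\text{ for all }j\ne i\mid p_i=u).$$

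For a centered Gaussian vector $W$ and a symmetric convex set $K$, the probability $\mathbb P(W+zb\in K)$ is even in $z$ and nonincreasing in $|z|$ (Anderson, 1955). Regressing the other coordinates on $Z_i$ shows that $G_i$ is nondecreasing in $u$.

If $|Z_i|=|Z_j|$ almost surely for some $j\ne i$, then $i$ cannot be the only index before a gap. All other indices are almost surely untied. Summing over them,

$$\mathbb P(p_{(1)}\le\alpha p_{(2)})=\alpha\sum_i\int_0^1G_i(\alpha v,v)f_i(\alpha v)\,dv\le\alpha\sum_i\int_0^1G_i(v,v)f_i(v)\,dv\le\alpha.\tag{10}$$

The last integrals are the probabilities of the disjoint events that $p_i$ is the smallest $p$-value.

Now keep each index independently with probability $1/k$. Given the retained set, the thinned vector is centered Gaussian. Given data with $p_{(r)}\le\alpha p_{(r+k)}$, there is probability at least $1/e_k$ of keeping rank $r$ and deleting ranks $r+1,\dots,r+k-1$. The thinned family then has an $\alpha$-gap, which proves (b). For $r=1$ this gap is at the first rank, so (10) proves (a).

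For (c), the case $d=1$ is immediate. Otherwise let $\mathcal G$ be the event that an $\alpha$-gap exists, and let $R$ be its first rank. Thin with probability $q$. If exactly one of the first $R$ indices survives, the thinned family has a gap at rank one. By (10),

$$\mathbb E\big[Rq(1-q)^{R-1};\mathcal G\big]\le\alpha .$$

Integration against $dq/q$ over $[1/d,1]$ gives $\mathbb E[(1-1/d)^R;\mathcal G]\le\alpha\log d$. The choice $q=1/d$ gives $\mathbb E[R/d;\mathcal G]\le e\alpha$. Add these bounds and use $(1-1/d)^R+R/d\ge1$. ∎

### B.2 Proof of Theorem 2 and Corollary 1

Let $q_{(1)}\le q_{(2)}\le\cdots$ be the sorted null $p$-values, padded with ones. They come from a centered Gaussian family. Suppose that $r'\ge1$ nulls are among the first $r$ ranks. For every $l\ge r$,

$$q_{(1)}\le q_{(r')}\le p_{(r)},\qquad q_{(l+1)}\ge q_{(r'+l-r+1)}\ge p_{(l+1)}.$$

With $l=r$, a false rejection by the gap rule implies an $\alpha$-gap among the nulls. This proves the first bound.

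A false rejection by the count rule implies, for some $b\ge0$, that

$$q_{(1)}\le\frac{\alpha\,q_{(1+2^b)}}{D(2^b)}\qquad\text{or}\qquad q_{(r')}\le\frac{\alpha\,q_{(r'+2^b)}}{\bar\kappa D(2^b)}\ \text{ for some }r'.$$

By Proposition 1, each of these events has probability at most $\alpha/(2(b+1)(b+2))$. The total over $b$ is $\alpha$. A union bound over the $J$ covariates and Theorem 1 give the panel statements.

For Corollary 1(a), the least-squares coefficients are independent of the residual matrix. With probability at least $1-\eta$, every variance estimate is at least the true variance. Given such residuals, Assumption 1 holds.

For Corollary 1(b), (1) shows that on the stated event each null log $p$-value changes by at most $\delta(t+\delta+1)$. A $\gamma/J$-gap among the nulls of a family of $\tilde Z$ therefore implies a $\gamma'/J$-gap among those of $Z$. ∎

## Appendix C: Proofs for Power

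### C.1 Proof of Theorem 3

Use the same noise $\xi$ under $\theta$ and $\theta^+$. By (G1), the event

$$E=\Big\{\min_{i\in S}|\theta_i+\xi_i|>M_0\ge m/2\Big\}$$

has probability at least $\pi(\theta)-e^{-m^2/8}$.

We first exclude wrong signs. For $i\in S$, put $W_i=-\operatorname{sign}(\theta_i)\xi_i$ and $c_i=|\theta_i|+m/4$. On $E$, no $W_i$ lies in $(c_i,c_i+m/4]$, and a wrong sign implies $W_i>c_i$. By Lemma A.2, $E$ and a wrong sign occur together with probability at most $e^{-m^2/32}+e^{-3m^2/128}$.

On the rest of $E$, every active statistic under $\theta^+$ exceeds $M_0+2\log(1/\alpha)/m$ in absolute value. By (2), there is an $\alpha$-gap at rank $|S|$, so $S\subseteq\hat S$. Theorem 2 bounds the probability of any further rejection. Each of the three exponential terms is at most $e^{-m^2/50}$. ∎

### C.2 Proof of Theorem 4

*Upper bounds.* Put $\Lambda=\log(D(s)/\alpha)$, and let $l\le s$ be the number of statistics with $|Z_i|>M_0$. Then $p_{(l+1)}=2\bar\Phi(M_0)$ and $N_{r,l}\le D(s)$ for $1\le r\le l$. By (2), the count rule rejects every $i$ with

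$$Z_i^2\ge M_0^2+2\Lambda .\tag{11}$$

This holds if $M_0\le t$ and $|Z_i|\ge t+\Lambda/t$. The density of $|Z_i|$ is below one, which proves (a).

For (b), choose $i$ with $|\theta_i|\ge(1+\varepsilon)\tau$. With probability tending to one uniformly, $M_0\le m+\sqrt\tau$ and $|Z_i|\ge(1+\varepsilon)\tau-\sqrt\tau$. Since $\Lambda\le\log(s/\alpha)+O(\log\tau)$, (11) then holds for large $m$.

*Lower bound.* We may take $\mu=(1-\varepsilon)\tau$. Let $\varphi$ be a test of level $\alpha$, specified for each dimension. Put

$$\sigma=1-\varepsilon/2,\qquad n=\Big\lceil\frac s{2m\bar\Phi(m)}\Big\rceil,\qquad\nu=n\bar\Phi(\mu/\sigma).$$

Then $\nu/\alpha\ge e^{\tau^2/2}\bar\Phi(\mu/\sigma)/(2m)\to\infty$, because $\mu/(\sigma\tau)$ is a constant below one and $m\le\tau$.

Let $F,H,G_i,W_i$ be independent standard normal variables. For large $d$, define

$$r_d=\frac{m-2}{\sqrt{2\log d}},\qquad B_i=\sqrt{1-r_d^2}\,F+r_dW_i .$$

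We compare three laws, in each of which the coordinates are permuted uniformly at random.

- Under $Q_0$, the coordinates are $\sigma G_i+\sqrt{1-\sigma^2}\,H$ for $i\le n$, and $B_i$ for $n<i\le d$.
- Under $Q_1$, the first $n$ coordinates are instead $\sigma G_i+H$, and $G_1$ is conditioned on $\sigma G_1\ge\mu$.
- Under $Q_2$, we start from $Q_1$ and replace each coordinate $2\le i\le n$ with $|G_i|\le m$ by $B_i$.

First, $Q_0$ is a mixture of null laws, so $Q_0\varphi\le\alpha$. Because of the permutation, conditioning $G_1$ is equivalent to conditioning a uniformly chosen $G_i$. The likelihood ratio of that change is $\#\{i\le n:\sigma G_i\ge\mu\}/\nu$. Its second moment is at most $1+1/\nu$. On $[-x,x]$, the $N(0,1)$ density is at most a constant $C_{x,\varepsilon}$ times the $N(0,1-\sigma^2)$ density. By Cauchy–Schwarz,

$$Q_1\varphi\le2\bar\Phi(x)+C_{x,\varepsilon}\sqrt{\alpha(1+1/\nu)}\qquad\text{for every }x>0 .$$

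Thus $Q_1\varphi\to0$ as $m\to\infty$, uniformly in $d$.

Second, fix $m,s,\alpha$ and let $d\to\infty$. Condition on $F$, $H$, the set of replaced indices, and the unreplaced $G_i$. Suppose that $|F|+|H|\le(1-\sigma)m-3$. Under $Q_1$, each coordinate to be replaced has a bounded density $f$, supported within distance $m-3$ of the conditional mean of $B_i$. On that support, the conditional density $q$ of $B_i$ is at least $(2\pi)^{-1/2}d^{-(m-3)^2/(m-2)^2}$.

Shuffle one draw from $f$ among at least $d-n$ draws from $q$. Relative to a pure sample from $q$, its likelihood ratio is an average of values $f/q$. The variance of this ratio is at most $(d-n)^{-1}\int f^2/q$, which tends to zero. Making the at most $n$ replacements one at a time gives

$$\limsup_{d\to\infty}\|Q_1-Q_2\|_{\rm TV}\le\mathbb P\big(|F|+|H|>(1-\sigma)m-3\big).$$

The right side tends to zero as $m\to\infty$.

Third, given $G$ and the permutation, $Q_2$ is Gaussian with unit variances, and one of its means is at least $\mu$. For large $d$, the expected maximum of its absolute noise is at most

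$$\mathbb E|F|+\mathbb E|H|+r_d\sqrt{2\log(2d)}\le m .$$

The expected number of other nonzero means is $2(n-1)\bar\Phi(m)\le s/m$. Hence the conditional law belongs to $\mathcal P(m,s,\mu)$ with probability at least $1-1/m$. The worst-case power is therefore at most $Q_2\varphi/(1-1/m)$. Letting $d\to\infty$ and then $m\to\infty$ completes the proof. ∎
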